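# Sharp efficiency bounds for equispaced designs in collocated cokriging

Claude

*Autonomous unpublished manuscript*

**Abstract**

This article studies how much the equispaced design can lose in collocated cokriging on an interval when the predictor does not reduce to kriging. The primary variable is an Ornstein–Uhlenbeck process, both end points are sampled, and the $q$ secondary variables are arbitrary. Lower bounds on the I- and G-efficiency are proved for every sample size and all covariance parameters, for simple and ordinary cokriging and for the pseudo-Bayesian criteria. As the sample size grows, the bounds tend to $6/(6+q\pi^2)$ and $4/(4+q\pi^2)$. Both constants are best possible. A single stationary isotropic model attains them along subsequences, and no other design has a better asymptotic guarantee. For one secondary variable with squared coherence at most $\kappa\le\pi^2/10$, the limiting worst-case I-efficiency is shown to be $1-6\kappa/\pi^2$.

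## 1 Introduction

Cokriging predicts a *primary variable* from its own measurements together with those of correlated *secondary variables*. In a river monitoring network, for instance, every station records several indicators of water quality. The stations must usually be placed before much is known about the cross-covariances, so a design should perform well under many of them.

Dasgupta, Mukhopadhyay and Keith (2020), hereafter DMK, considered an Ornstein–Uhlenbeck primary variable whose cross-covariance with the secondary variable is proportional to its own covariance. They showed that collocated cokriging then reduces to kriging, and that the equispaced design is G- and I-optimal, both locally and in the pseudo-Bayesian sense. They also noted that the reduction fails for the covariances NS2 and NS3 of Li and Zimmerman (2015). Their optimality results therefore concern models in which the secondary data do not enter the predictor.

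In this article, we keep the primary variable, remove the assumption on the cross-covariance, and determine how much optimality remains. With $n$ sites including both end points, and $q$ secondary variables, the contributions are:

(i) lower bounds on the I- and G-efficiency of the equispaced design, valid for every $n$ and every model, with limits $6/(6+q\pi^2)$ and $4/(4+q\pi^2)$;

(ii) isotropic models showing that these limits cannot be raised, for the equispaced design or any other;

(iii) for $q=1$, the sharp limit $1-6\kappa/\pi^2$ for the I-efficiency when the squared coherence is at most $\kappa\le\pi^2/10$.

For $q=1$ the limits in (i) are about $0.378$ and $0.288$. In effect, a secondary observation is asymptotically worth at most $\pi^2/6$ primary observations for the integrated error, and $\pi^2/4$ for the maximum error. The designs that realize these values are far from uniform. They alternate dense blocks of sites with long empty stretches, which are predicted from the secondary data.

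Exact design results are mostly confined to Markov covariances. Baldi Antognini and Zagoraiou (2010) proved I-optimality of equal spacing for ordinary kriging. Sikolya and Baran (2018) treated the complex Ornstein–Uhlenbeck process, and Dasgupta et al. (2021) treated grids. Dette and Solinus (2026) found optimal designs with free end points for univariate Markov kernels. Zhang and Cai (2015) asked how much cokriging can improve on kriging, and computed the gain for one non-collocated scheme with proportional covariances. Lim and Wu (2022) gave conditions under which there is no gain, and Chen, Fan and Wang (2026) bounded the gain in separable models.

The only model-free bound we know of comes from the optimality of the Karhunen–Loève expansion (see Ritter, 2000). It treats all $(q+1)n$ observations as arbitrary linear functionals. For $q=1$ it gives the limiting efficiencies $3/\pi^2\approx0.304$ and $2/\pi^2\approx0.203$, which our results show are not sharp. We borrow two further classical devices. One bounds a maximum error by the eigenvalues of a weighted covariance operator (Ismagilov, 1968). The other is that the shifts of a generator polynomial span a cyclic code (MacWilliams and Sloane, 1977, Chapter 7).

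Sections 2 and 3 describe the models and covariance functions. Section 4 bounds the cokriging error between neighbouring sites, and Section 5 proves the efficiency results. An illustration is given in Section 6 and concluding remarks in Section 7.

## 2 Cokriging models and their prediction errors

The primary variable $Z_1$ has covariance $\sigma_{11}e^{-\theta|x-x'|}$, with $\theta>0$. All errors scale with $\sigma_{11}$, so we set $\sigma_{11}=1$. The secondary variables $Z_2,\ldots,Z_{q+1}$, $q\ge1$, are any random functions with finite second moments. All means are constant.

A design $\xi$ consists of $n\ge2$ sites $0=x_1<\cdots<x_n=1$, at each of which every variable is observed. The intervals $[x_i,x_{i+1}]$ are called gaps and have lengths $d_i$. The equispaced design is denoted by $\xi^*$.

Simple cokriging (*sck*) is best linear prediction of $Z_1(x)$ with known means. In ordinary cokriging (*ock*), the weights must sum to one for $Z_1$ and to zero for each secondary variable. Simple and ordinary kriging (*sk*, *ok*) use $Z_1$ alone. None of the errors depends on the means, so we take the means to be zero and write $\|X\|^2=E X^2$.

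The criteria are the supremum $SMSPE$ and the integral $IMSPE$ over $[0,1]$ of the mean squared prediction error $MSPE(x)$. We write $\Phi$ for either criterion and put

$$\alpha=\begin{cases}4,&\Phi=SMSPE\ \text{(G-criterion)},\\ 6,&\Phi=IMSPE\ \text{(I-criterion)},\end{cases}\qquad \rho_n=\frac{\alpha(n-1)}{\alpha(n-1)+\pi^2qn},\qquad \rho=\frac{\alpha}{\alpha+\pi^2q}.$$

The efficiency of $\xi$ is $\mathrm{Eff}(\xi)=\inf_{\xi'}\Phi(\xi')/\Phi(\xi)$, where $\xi'$ ranges over $n$-point designs. The pseudo-Bayesian efficiency replaces $\Phi$ by its prior expectation. Priors are always assumed to satisfy $E[\sigma_{11}]<\infty$.

We use the following facts from DMK (Lemma 5.1 and Theorems 5.1 and 5.2). For $x=x_i+a$ in the $i$th gap, let $y=\cosh(\theta(a-d_i/2))/\cosh(\theta d_i/2)$. In hyperbolic form, their formulas are

$$MSPE_{sk}(x)=\frac{1-y^2}{\tanh(\theta d_i/2)},\qquad MSPE_{ok}(x)=MSPE_{sk}(x)+\frac{(1-y)^2}{1+\sum_j\tanh(\theta d_j/2)}.\tag{1}$$

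The design $\xi^*$ minimizes both simple kriging criteria. With $\delta=\theta/(n-1)$,

$$SMSPE_{sk}(\xi^*)=\tanh(\delta/2),\qquad IMSPE_{sk}(\xi^*)=\coth\delta-1/\delta.\tag{2}$$

In both cases $\Phi_{sk}(\xi^*)\sim2\theta/(\alpha n)$ as $n\to\infty$.

Let $R(x)$ be the simple kriging residual. By the Markov property, $R(x)$ is uncorrelated with $Z_1(u)$ for every real $u$ outside the gap containing $x$. On a gap identified with $[0,d]$,

$$\mathrm{Cov}(R(s),R(t))=\frac{2\sinh(\theta s)\sinh(\theta(d-t))}{\sinh(\theta d)},\qquad s\le t.\tag{3}$$

This is $2\theta$ times the Dirichlet Green function of $\theta^2-\partial_t^2$. Its eigenvalues are therefore

$$\lambda_j(d)=\frac{2\theta d^2}{\theta^2d^2+\pi^2j^2},\qquad j\ge1.\tag{4}$$

## 3 Covariance functions

Our examples are *filtered models*,

$$Z_{l+1}(x)=\int Z_1(x+u)\,k_l(du)+N_l(x),\qquad l=1,\ldots,q.$$

Each $k_l$ is a finite symmetric signed measure. The $N_l$ are stationary and uncorrelated with $Z_1$ and with each other. Their common covariance $C_N$ is continuous, strictly positive definite and vanishes at infinity. Neither $k_l$ nor $C_N$ is allowed to depend on $\theta$ when $\theta$ varies.

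This is a case of the conditional construction of Cressie and Zammit-Mangion (2016). A point mass $k_1$ at zero gives the generalized Markov-type covariance of DMK. Every filtered model is stationary and isotropic, and has a nonsingular covariance matrix at every design.

A filtered model is *smooth* if each $k_l$ has a Schwartz density and $C_N$ is infinitely differentiable. The distance between two filtered models is $\max_l\|k_l-k_l'\|_{TV}+\sup|C_N-C_N'|$. By nonsingularity, the criteria of a fixed design are continuous in this distance, uniformly for $\theta$ in compact subsets of $(0,\infty)$.

A stationary bivariate model has *squared coherence at most* $\kappa\in(0,1]$ if it remains valid when its cross-covariances are divided by $\sqrt\kappa$. When spectral densities exist, this means $|s_{12}|^2\le\kappa s_{11}s_{22}$.

## 4 Cokriging errors within a gap

For $x>0$ and real $m\ge0$, define

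$$\Psi(x)=\frac{\arctan(\pi x)}{\pi},\qquad \tau(m)=\int_m^\infty\frac{ds}{\pi^2\lceil s\rceil^2}.$$

The following lemma divides the $qn$ secondary observations among the gaps and limits what each share can achieve.

**Lemma 4.1.** *For every model and design there are real numbers $m_i\ge0$ with $\sum_i m_i\le qn$ such that, for each $i$:*

*(a) the average of $MSPE_{sck}$ over the $i$th gap is at least $\Psi(2\theta d_i\tau(m_i))$;*

*(b) if $MSPE_{sck}\le v$ on that gap, where $0<v<\theta d_i/2$, then*
$$\Psi(2\theta d_i\tau(m_i))\le v-\frac{2v^2}{3\theta d_i}.$$

*Proof.* Within the span of all observations, let $\Pi$ project onto the orthogonal complement of the primary observations. Its rank is at most $qn$, and $MSPE_{sck}(x)=\|R(x)-\Pi R(x)\|^2$.

Let $H_i$ be the closed span of the residuals in the $i$th gap. Define $m_i$ as the sum of $\|\Pi\chi\|^2$ over an orthonormal basis $\{\chi\}$ of $H_i$; this does not depend on the basis. The $H_i$ are mutually orthogonal, so $\sum m_i\le qn$.

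Fix a gap and rescale so that $\theta=1$. Write $d$ for its length, $m=m_i$ and $\lambda_j=\lambda_j(d)$.

Let $X$ be a mean-square continuous process on $[0,d]$ with values in $H_i$, whose covariance operator is dominated by that of $R$. Its eigenvalues satisfy $\mu_j\le\lambda_j$, and its Karhunen–Loève variables $\chi_j$ are orthonormal in $H_i$. The numbers $\|\Pi\chi_j\|^2$ lie in $[0,1]$ and have sum at most $m$. Hence
$$\int_0^d\|\Pi X\|^2=\sum_j\mu_j\|\Pi\chi_j\|^2\le\int_0^m\lambda_{\lceil s\rceil}\,ds,$$
and therefore
$$\int_0^d\|X-\Pi X\|^2+\int_0^d\big(\|R\|^2-\|X\|^2\big)\ge\int_m^\infty\lambda_{\lceil s\rceil}\,ds.\tag{5}$$

Since $\pi^2\tau(s)\ge1/(\lceil s\rceil+1)\ge1/(2\lceil s\rceil)$ for $s>0$, we have $1/(\pi\lceil s\rceil)\le2\pi\tau(s)$. By (4),
$$\int_m^\infty\lambda_{\lceil s\rceil}\,ds\ge\int_m^\infty\frac{-2d^2\tau'(s)}{1+4\pi^2d^2\tau(s)^2}\,ds=d\,\Psi(2d\tau(m)).\tag{6}$$
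Taking $X=R$ proves (a).

For (b), take $X=R$ on $[v,d-v]$, and set
$$X(t)=\frac{\sinh t}{\sinh v}R(v),\qquad X(d-t)=\frac{\sinh t}{\sinh v}R(d-v),\qquad 0\le t\le v.$$
By (3), $R(t)-X(t)$ is orthogonal to $R(u)$ for all $u\in[v,d-v]$, and hence to the whole process $X$. So the covariance operator of $X$ is dominated by that of $R$.

On $[0,v]$, the variance of $R(t)-X(t)$ is $2\sinh t\,\sinh(v-t)/\sinh v$. Its integral is $v\coth v-1\le v^2/3$. The second integral in (5) is thus at most $2v^2/3$.

As $\sinh t/\sinh v\le t/v$, the first integral in (5) is at most $v(d-2v+2v/3)$. The left side of (5) is therefore at most $vd-2v^2/3$, and (6) gives (b). ∎

## 5 Efficiency of designs

### 5.1 Simple cokriging with known parameters

**Theorem 5.1.** *Consider any model of Section 2, with any $n\ge2$ and $\theta>0$. For both criteria and every design $\xi$,*
$$\Phi_{sck}(\xi)\ge\rho_n\,\Phi_{sk}(\xi^*).$$
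*Thus, the equispaced design has efficiency at least $\rho_n$ for simple cokriging.*

*Proof.* Put $e_0=2\theta/(\alpha(n-1)+\pi^2qn)=2\delta\rho_n/\alpha$. We first show that
$$\Phi_{sck}(\xi)^{-2}\le e_0^{-2}+2\pi^2/3.\tag{7}$$
With $D=4+\pi^2m$, Appendices A and B give
$$\tau(m)\ge\frac{D-4/3}{D^2}\ge\frac1{6+\pi^2m},\qquad \Psi(x)^{-2}\le x^{-2}+\frac{2\pi^2}3.\tag{8}$$

*I-criterion.* The function $z\mapsto\Psi(1/z)$ is convex and decreasing. Apply Jensen's inequality with weights $d_i$ at the points $z_i=(6+\pi^2m_i)/(2\theta d_i)$. By Lemma 4.1(a) and (8),
$$IMSPE_{sck}(\xi)\ge\sum_i d_i\Psi(1/z_i)\ge\Psi(e_0),$$
which implies (7).

*G-criterion.* Let $v=SMSPE_{sck}(\xi)$, which is positive by Lemma 4.1(a). Since $\sum d_i=1$, some gap satisfies $e:=2\theta d_i/D\ge e_0$, where $D=4+\pi^2m_i$. If $v\ge e$, then (7) is immediate.

Otherwise $v<e\le\theta d_i/2$. Put $z=v/e<1$ and $u=4/(3D)\le1/3$. Lemma 4.1(b) and (8) give
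$$\Psi(e(1-u))\le ez(1-uz).$$
With $f(z)=[z(1-uz)]^{-2}$, the last inequality of (8) now yields $f(z)-f(1)\le2\pi^2e^2/3$.

Because $(1-y)^3\le1-2y$ on $[0,1/3]$, we have, on $(0,1]$,
$$-f'(z)=\frac{2(1-2uz)}{z^3(1-uz)^3}\ge\frac2{z^3}.$$
Hence $z^{-2}-1\le2\pi^2e^2/3$. Dividing by $e^2$ proves (7).

Finally, (2) and Appendix B give
$$\Phi_{sk}(\xi^*)^{-2}\ge(2\delta/\alpha)^{-2}+c_\alpha,\qquad c_4=2/3,\quad c_6=1.$$
We have $\rho_n<0.29$ for $\alpha=4$ and $\rho_n<0.38$ for $\alpha=6$. In both cases $2\pi^2\rho_n^2/3<c_\alpha$. Multiplying (7) by $\rho_n^2$ therefore proves the stated inequality. The efficiency bound follows because $\Phi_{sck}(\xi^*)\le\Phi_{sk}(\xi^*)$. ∎

### 5.2 Ordinary cokriging and unknown parameters

**Theorem 5.2.** *In the setting of Theorem 5.1, the equispaced design has efficiency at least $n\rho_n/(n+1)$ for ordinary cokriging. Under any prior on the covariance parameters, its pseudo-Bayesian efficiency is at least $\rho_n$ for simple cokriging and at least $n\rho_n/(n+1)$ for ordinary cokriging.*

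*Proof.* Put $t=\tanh(\delta/2)$. In (1) we have $(1-y)^2\le1-y^2=t\,MSPE_{sk}(x)$ at $\xi^*$. Also $t/(1+(n-1)t)\le1/n$. For every $\xi$, it follows that
$$\Phi_{ock}(\xi^*)\le\Phi_{ok}(\xi^*)\le\frac{n+1}{n}\Phi_{sk}(\xi^*)\le\frac{n+1}{n\rho_n}\Phi_{sck}(\xi)\le\frac{n+1}{n\rho_n}\Phi_{ock}(\xi).$$
The constants here and in Theorem 5.1 are free of the covariance parameters, so both inequalities may be integrated against the prior. ∎

### 5.3 Sharpness of the bounds

Stationarity forces the secondary observations to be translates of a few fixed functionals, and collocation prevents us from taking any of them inside a gap. The next theorem shows that, even with isotropy added, these restrictions do not change the limiting constants.

**Theorem 5.3.** *Fix $q$, a criterion, $\varepsilon>0$, a compact set $\Theta\subset(0,\infty)$ and a smooth filtered model. For all sufficiently large $n$ and every $n$-point design $\xi$, there are an $n$-point design $\xi'$ and a smooth filtered model, within distance $\varepsilon$ of the given one, for which*
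$$\Phi_{ock}(\xi')<(\rho+\varepsilon)\,\Phi_{sck}(\xi)\qquad\text{for all }\theta\in\Theta.\tag{9}$$
*Thus, for fixed $\theta$, and for both simple and ordinary cokriging,*
$$\lim_{n\to\infty}\ \inf_{\text{models}}\mathrm{Eff}(\xi^*)=\lim_{n\to\infty}\ \sup_\xi\ \inf_{\text{models}}\mathrm{Eff}(\xi)=\rho.$$
*The infimum may be taken over all models of Section 2 or over the filtered models only.*

*Proof.* Since $\Phi_{sck}\le\Phi_{ock}$, the limits follow from (9) and Theorems 5.1 and 5.2. To prove (9), we choose large integers $r$, $J$ and $n$, in that order. All estimates are uniform in $\xi$ and in $\theta\in\Theta$.

*Step 1: the design $\xi'$.* Put
$$w=\lfloor\pi^2qr/\alpha\rfloor,\quad \Lambda=2w+1,\quad P=2(w+r),\quad r_0=\lceil\sqrt r\,\rceil,\quad K=2(r+r_0)+1.$$
Let $B=\lfloor(n-1)/K\rfloor-1$ and $1/h=BP+K-1+\gamma$. Choose $\gamma\in(0,1)$ so that no two sites of $\xi$ differ by a multiple of $hP$. This excludes only finitely many values.

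Use the coordinate $s=x/h-r-r_0$, and write $Z(s)$ for $Z_1(x)$. The design $\xi'$ contains the blocks
$$\{bP+i:\ i\in\mathbb Z,\ |i|\le r+r_0\},\qquad b=0,\ldots,B,$$
and the right end point. The remaining sites, fewer than $K$, are placed anywhere and ignored.

All gaps then have length at most one, except for the *long gaps*
$$\{p_b+t:\ |t|\le w-r_0\},\qquad p_b=(b+\tfrac12)P,\quad b=0,\ldots,B-1.$$
We have $nh\to K/P$ as $n\to\infty$, and $K/P\to\rho$ as $r\to\infty$. With $\vartheta=\theta h$, the spectral density of $Z$ is
$$\frac{\vartheta}{\pi(\vartheta^2+\omega^2)}\le\frac{\vartheta}{\pi\omega^2}.\tag{10}$$

*Step 2: the model.* Fix real even Schwartz functions $\varphi$ and $\psi$ whose Fourier transforms take values in $[0,1]$, with the following properties:

- $\hat\varphi=1$ on $[-2,2]$, and $\hat\varphi=0$ outside $[-3,3]$;
- $\hat\psi(\omega)=1$ for $|\omega|\le\alpha/(\pi(1+\varepsilon))$, and $\hat\psi(\omega)=0$ for $|\omega|\ge\alpha/\pi$.

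For $l=1,\ldots,q$, define real symmetric coefficients $g_{lj}$ by
$$g_l(z)=\sum_{|j|\le w-r}g_{lj}z^j=\prod_{\substack{1\le k\le w\\ k\notin((l-1)r,\,lr]}}\Big(z+z^{-1}-2\cos\frac{2\pi k}{\Lambda}\Big).\tag{11}$$
Let $Y=\varphi*Z$ and
$$X_l(s)=\sum_jg_{lj}\big[Y(s+j+P/2)+Y(s+j-P/2)\big].$$

If $W_l$ denotes the $l$th secondary variable of the given model, the new one is
$$Z_{l+1}=W_l+hX_l+V_l.$$
The $V_l$ are uncorrelated with each other and with everything else. At lag $u$ in the coordinate $s$, their covariance is
$$\frac\varepsilon2\exp\Big\{-\eta u^2+\beta\Big(\cos\frac{2\pi u}{P}-1\Big)\Big\}.\tag{12}$$
This is a product of covariance functions. By the choice of $\gamma$, we can take $\beta$ so large that the correlations between distinct sites of $\xi$ are at most $1/(2n)$, whatever $\eta$ is. The covariance matrix of $V_l$ on $\xi$ is then at least $(\varepsilon/4)I$. The number $\eta>0$ is chosen in Step 5.

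The added filters are symmetric and have total variation $O(h)$. For large $n$, the new model is therefore a smooth filtered model within $\varepsilon$ of the given one.

*Step 3: the secondary data are of almost no use at $\xi$.* Add primary observations on an equispaced grid with $\lceil n^{3/4}\rceil$ gaps. This can only reduce the error. Let $R$ be the kriging residual for the enlarged set, so that $\|R(x)\|^2=O(n^{-3/4})$. Then
$$MSPE_{sck}(x)\ge\|R(x)\|^2-\mathbf c^T\Gamma^{-1}\mathbf c.$$
Here $\mathbf c$ contains the covariances of $R(x)$ with the $qn$ secondary observations. The matrix $\Gamma$ is their covariance matrix after projecting out the primary observations. Because of the $V_l$, we have $\Gamma\ge(\varepsilon/4)I$.

The term $hX_l$ contributes $O(n^{-11/8})$ to an entry of $\mathbf c$, by the Cauchy–Schwarz inequality. The term $W_l$ contributes $O(n^{-3/2})$. Indeed, its filter has a bounded density, while $\mathrm{Cov}(R(x),Z_1(u))$ is $O(n^{-3/4})$ and vanishes outside one gap. Hence $\mathbf c^T\Gamma^{-1}\mathbf c=O(n^{-7/4})$.

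The enlarged set has $n+o(n)$ sites. The optimality of equal spacing for kriging and (2) now give
$$\Phi_{sck}(\xi)\ge(1-o(1))\frac{2\theta}{\alpha n}.\tag{13}$$

*Step 4: an approximation on the long gaps.* Fix $|t|\le w-r_0$. Poisson summation gives
$$\sum_{j\in\mathbb Z}\psi(t-j)e^{\mathrm i\omega j}=\hat\psi(\omega)e^{\mathrm i\omega t},\qquad|\omega|\le\pi.\tag{14}$$
Since $\alpha/\pi<2$, we have $\hat\varphi\hat\psi=\hat\psi$. Thus $\sum_j\psi(t-j)Y(p_b+j)=(\psi*Z)(p_b+t)$. By (10),
$$\|Z(p_b+t)-(\psi*Z)(p_b+t)\|^2\le2\vartheta(1+\varepsilon)/\alpha.\tag{15}$$

Fold the weights modulo $\Lambda$ by setting
$$c_j=\sum_{k\in\mathbb Z}\psi(t-j-k\Lambda),\qquad F_b=\sum_{|j|\le w}c_jY(p_b+j).$$
Only terms with $|j|=w+i$, $i\ge1$, are moved. Each has $|t-j|\ge r_0+i$ and moves a distance at most $2|j|$. Also $\|Y(s)-Y(s')\|^2\le2\vartheta|s-s'|$. Therefore
$$\|F_b-(\psi*Z)(p_b+t)\|\le C\sqrt\vartheta\sum_{i\ge1}\frac{\sqrt{w+i}}{(r_0+i)^4}\le\frac{C'\sqrt\vartheta}{r},\tag{16}$$
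where $C$ and $C'$ depend only on $\psi$ and $q$.

Let $c(z)=\sum_{|j|\le w}c_jz^j$. By (14), $c(1)=1$. Since $2\pi(qr+1)/\Lambda\ge\alpha/\pi$, (14) also gives $c(e^{2\pi\mathrm ik/\Lambda})=0$ for $qr<|k|\le w$. Appendix C then provides real numbers $a_{li}$, bounded uniformly in $t$, with $c(z)=\sum_l\sum_{|i|\le r}a_{li}z^ig_l(z)$. Consequently
$$S_b:=\sum_l\sum_{|i|\le r}a_{li}X_l(bP+i)=F_b+F_{b-1},$$
and so
$$F_{b+4}-2F_{b+2}+F_b=S_{b+4}-S_{b+3}-S_{b+2}+S_{b+1}.\tag{17}$$

*Step 5: a predictor on the long gaps.* On the right of (17), replace $X_l$ by the observable $Z_{l+1}/h$. The resulting weights sum to zero for each secondary variable. The replacement causes two errors.

- The process $W_l$ is twice mean-square differentiable in $x$, and the coefficients $(1,-1,-1,1)$ annihilate linear functions. Its contribution has norm $O(h^2)/h=O(h)$.
- For $\eta=0$, the process $V_l$ would have period $P$ and would cancel. We choose $\eta>0$ so small that its contribution has norm at most $h$ for all $t$.

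So the second differences (17), for $0\le b\le B-4$, are observable up to an error of norm $O(h)$.

Take $n$ so large that $B>8J$, and fix a long gap $b$. Let $\mathsf L$ shift the index of a sequence by $+2$ if $b<4J$, and by $-2$ otherwise. Put
$$\mathsf A=(\mathsf L+\cdots+\mathsf L^J)/J,\qquad\mathsf Q=(I-\mathsf A)^2,\qquad\Delta_k=F_k-Z(kP).$$
The polynomial $\mathsf Q$ is divisible by $(I-\mathsf L)^2$, and $(\mathsf Q\Delta)_b$ involves only indices in $[0,B-1]$. Hence, up to an error of norm $O(h)$,
$$Z(bP)+(\mathsf Q\Delta)_b=F_b-\big(\mathsf A(2I-\mathsf A)\Delta\big)_b$$
is a linear predictor based on $\xi'$ that satisfies the ordinary cokriging constraints.

The transfer function of $\Delta_0$ is $\hat\varphi(\omega)e^{\mathrm i\omega P/2}c(e^{\mathrm i\omega})-1$. It vanishes at zero, and its modulus is at most $C_r\min(1,|\omega|)$, uniformly in $t$. By (10),
$$\big\|\big(\mathsf A(2I-\mathsf A)\Delta\big)_b\big\|^2\le\frac{9C_r^2\vartheta}{\pi}\int_{\mathbb R}\Big|\frac{\sin JP\omega}{J\sin P\omega}\Big|^2\min(1,\omega^{-2})\,d\omega.\tag{18}$$
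The integral tends to zero as $J\to\infty$, by dominated convergence.

Take $r$, then $J$, then $n$ sufficiently large. By (15), (16) and (18), $MSPE_{ock}\le2\vartheta(1+2\varepsilon)/\alpha$ at every point of every long gap.

*Step 6: conclusion.* On a gap of length $d\le1$, use linear interpolation of $Z$. At distance $a$ from one end, its mean squared error is $2\vartheta a(d-a)/d+O(\vartheta^2)$. The leading term has maximum at most $2\vartheta/4$ and average at most $2\vartheta/6$. Together with Step 5, this gives
$$\Phi_{ock}(\xi')\le\frac{2\theta h}{\alpha}(1+2\varepsilon)\le\frac{2\theta}{\alpha n}(\rho+\varepsilon)(1+2\varepsilon)$$
for large $r$ and $n$. Comparing with (13), and running the construction with a smaller $\varepsilon$, proves (9). ∎

The model in Theorem 5.3 depends on $n$. Along a subsequence, this dependence can be removed.

**Theorem 5.4.** *Fix $q$ and any sequence $\xi_n$ of $n$-point designs. There is one filtered model for which*
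$$\liminf_{n\to\infty}\mathrm{Eff}(\xi_n)\le\rho$$
*for both criteria, for simple and ordinary cokriging, and for every $\theta>0$. The same holds for the pseudo-Bayesian efficiency under every prior on $(\theta,\sigma_{11})$ that confines $\theta$ to a compact subset of $(0,\infty)$. For the equispaced designs, equality holds.*

*Proof.* Start from $k_l=0$ and $C_N(u)=e^{-u^2}$. At stage $j$, apply Theorem 5.3 to the current model and a design $\xi_{n_j}$ with $n_j>n_{j-1}$. Use $\Theta=[1/j,j]$ and $\varepsilon_j\le2^{-j}$, and alternate the two criteria.

By continuity, the strict inequality (9) of stage $j$ persists for all filtered models within some positive distance of the new model. Choose the later $\varepsilon$'s so that their sum is below that distance.

The filters then converge in total variation, and the noise covariances converge uniformly. Each stage only adds a covariance function to $C_N$, so the limit is strictly positive definite. The limit is therefore a filtered model satisfying (9) at every stage.

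This gives the upper bounds, after integrating (9) in the pseudo-Bayesian case. Theorems 5.1 and 5.2 give equality for equal spacing. ∎

### 5.4 Bivariate models with bounded coherence

**Theorem 5.5.** *Consider the I-criterion and stationary models with $q=1$ and squared coherence at most $\kappa\in(0,1]$.*

*(a) For every $n\ge2$ and $\theta>0$, the equispaced design has efficiency at least $1-\kappa+\kappa\rho_n$ for simple cokriging.*

*(b) If $\kappa\le\pi^2/10$ and $\theta$ is fixed, then for both simple and ordinary cokriging,*
$$\lim_{n\to\infty}\ \inf_{\text{models}}\mathrm{Eff}(\xi^*)=1-\frac{6\kappa}{\pi^2}.$$
*The limit is unchanged if only isotropic models are allowed.*

*Proof.* The model can be realized as $Z_1=\sqrt\kappa\,U+\sqrt{1-\kappa}\,U'$, where $U$ and $U'$ have the covariance of $Z_1$, and $U'$ is uncorrelated with $(U,Z_2)$. Observing $U$ and $U'$ separately can only help. Hence
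$$IMSPE_{sck}(\xi)\ge\kappa\,IMSPE^{U}_{sck}(\xi)+(1-\kappa)\,IMSPE_{sk}(\xi),\tag{19}$$
where the superscript refers to the model $(U,Z_2)$. Part (a) follows from Theorem 5.1 and the optimality of $\xi^*$ for kriging.

*Lower bound in (b).* It suffices to consider designs with $IMSPE_{sck}(\xi)\le IMSPE_{sk}(\xi^*)$. For these, (19) gives $(1-\kappa)\lambda_1(\max d_i)=O(1/n)$. Thus $\max d_i\to0$, uniformly over models.

Expand the kriging residual of $U$ gap by gap, as in Lemma 4.1. A projection of rank at most $n$ removes at most the sum of the $n$ largest eigenvalues. So there are integers $m_i\ge0$ with sum $n$ such that $IMSPE^U_{sck}\ge\sum_i\sum_{j>m_i}\lambda_j(d_i)$.

Put $\kappa'=6\kappa/\pi^2\le3/5$ and $G_m=\sum_{j\le m}j^{-2}$. By (4) and (19),
$$IMSPE_{sck}(\xi)\ge(1-o(1))\frac\theta3\sum_id_i^2(1-\kappa'G_{m_i}).$$

For $m\ge1$ we have
$$G_m\le\frac{5m}{3m+2}\le\frac m{1+(m-1)\kappa'}.$$
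The first inequality follows by summing $j^{-2}\le10/((3j+2)(3j-1))$, which is equivalent to $(j-1)(j-2)\ge0$. Rearranging gives, for every integer $m\ge0$,
$$\frac1{1-\kappa'G_m}\le1+\frac{m\kappa'}{1-\kappa'}.$$
Hence $\sum_i(1-\kappa'G_{m_i})^{-1}\le n/(1-\kappa')$. The Cauchy–Schwarz inequality now gives
$$IMSPE_{sck}(\xi)\ge(1-o(1))(1-\kappa')\frac{\theta}{3n}.$$
This proves the lower bound for simple cokriging. The ordinary case follows as in Theorem 5.2.

*Upper bound in (b).* Let $1/h=n-2+\gamma$, with $\gamma\in(0,1)$ chosen so that no two sites of $\xi^*$ differ by a multiple of $h$. Use the coordinate $s=x/h$, and again put $\vartheta=\theta h$. Let $\xi'$ consist of $0,1,\ldots,n-2$ and the right end point.

With $Z'$ an uncorrelated copy of $Z$, put $U=\sqrt\kappa\,Z+\sqrt{1-\kappa}\,Z'$ and
$$F(s)=\sqrt2\Big[\pi\int_0^1\sin(\pi u)\,U(s+u)\,du-U(s)-U(s+1)\Big].$$
Define $Z_2(s)=h[F(s)+F(s-1)]+V(s)$, where $V$ is chosen as in (12) with $P=1$ and $\xi=\xi^*$. This model is isotropic. Replacing $Z$ by $U$ as the primary variable divides the cross-covariance by $\sqrt\kappa$, so the squared coherence is at most $\kappa$.

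Step 3 of Theorem 5.3, with $W=0$, gives $IMSPE_{sck}(\xi^*)\ge(1-o(1))\theta/(3n)$.

The measure defining $F$ has compact support and mass zero, so its transfer function is $O(\min(1,|\omega|))$. Thus (17) and (18) apply with $F_b=\Delta_b=F(b)$. As in Step 5, each $F(b)$ is reproduced by a zero-sum combination of secondary observations on $\xi'$, with mean squared error an arbitrarily small multiple of $\vartheta$.

For $0\le t\le1$, approximate $Z(b+t)$ by
$$(1-t)Z(b)+tZ(b+1)+\frac{\sqrt{2\kappa}\,\sin\pi t}{\pi}F(b).$$
Covariances of zero-mass functionals on $[b,b+1]$ agree up to $O(\vartheta^2)$ with those for Brownian motion of variance rate $2\vartheta$. For Brownian motion, $F(b)=\sqrt2\int_0^1\cos(\pi u)\,dU(b+u)$. The mean squared error is therefore
$$2\vartheta\big[t(1-t)-2\kappa\sin^2(\pi t)/\pi^2\big]+O(\vartheta^2).$$
Its average over $t$ is $(1-\kappa')\vartheta/3+O(\vartheta^2)$. The last gap contributes $O(n^{-2})$ to the integral, and $nh\to1$. This proves the matching upper bound. ∎

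## 6 Illustration

The river network studied by DMK has $n=17$ stations and one secondary variable. Suppose that the primary covariance is exponential. For simple cokriging, Theorem 5.1 then guarantees an I-efficiency of at least $0.363$ and a G-efficiency of at least $0.276$ for equal spacing, whatever the cross-covariance.

Theorem 5.5(a) says more about the two non-reducible models in Table 1 of DMK, whose collocated correlation is $\lambda_c$. For NS2, the cross-covariance decays at rate $a\theta$, with $a=0.5,0.75,0.9$ for the three values of $\lambda_c$ below. Its squared coherence is at most $(\lambda_c/a)^2$. For NS3, the Matérn spectral densities give the constant squared coherence $3\lambda_c^2/2$.

| $\lambda_c$ | 0.2 | 0.5 | 0.8 |
|---|---|---|---|
| NS2 | 0.898 | 0.717 | 0.497 |
| NS3 | 0.961 | 0.761 | 0.389 |

*Table 1: Lower bounds on the I-efficiency of the 17-point equispaced design for simple cokriging, valid for every $\theta$. The actual efficiencies may be much higher.*

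## 7 Concluding remarks

For an Ornstein–Uhlenbeck primary variable and unrestricted cross-covariances, the optimality of equal spacing is replaced by the limiting guarantees $6/(6+q\pi^2)$ and $4/(4+q\pi^2)$. No design improves on them, so the equispaced design is asymptotically maximin efficient.

The lower bounds hold for every sample size, but we have proved sharpness only as $n\to\infty$ on a fixed interval. The extremal models are built to establish the constants and are not proposed for fitting data. Under a coherence bound $\kappa<1$, the sharp constant remains open for the G-criterion, and for the I-criterion when $\kappa>\pi^2/10$.

## A Appendix

We prove the bounds on $\tau$ in (8). The inequality $(D-4/3)/D^2\ge1/(D+2)$ is equivalent to $D\ge4$.

The function $(D-4/3)/D^2$ is convex for $D\ge4$, and $\tau$ is linear between consecutive integers. It therefore suffices to prove $\tau(m)\ge(D-4/3)/D^2$ for integer $m$.

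- For $m=0$, both sides equal $1/6$.
- For $m=1$, $\tau(1)=1/6-1/\pi^2>0.0653$, while the right side is below $0.0652$.
- For $m=2$, $\tau(2)=1/6-5/(4\pi^2)>0.0400$, while the right side is below $0.0398$.

For $m\ge3$, put $b=16/(3\pi^2)=0.5403\ldots$. When $j\ge4$ we have $(2b-1)j\ge b(1-b)$, which is equivalent to
$$\frac1{j^2}\ge\frac1{j-1+b}-\frac1{j+b}.$$
Summing over $j>m$ gives
$$\tau(m)\ge\frac1{\pi^2(m+b)}=\frac1{D+4/3}\ge\frac{D-4/3}{D^2}.$$

## B Appendix

Here we prove three elementary inequalities for $y>0$.

First, Bernoulli's inequality gives $1+u^2\le(1+2u^2/3)^{3/2}$. Integrating the reciprocals gives $\arctan y\ge y(1+2y^2/3)^{-1/2}$. With $y=\pi x$, this is the bound on $\Psi$ in (8).

Second, let
$$\ell(y)=\coth y-\frac1y=\sum_{j\ge1}\frac{2y}{y^2+\pi^2j^2}.$$
Termwise differentiation gives $\ell'\le1/3$. Since $\ell'=1-\coth^2y+y^{-2}$, we obtain
$$\coth^2y\ge y^{-2}+2/3.$$

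Third, $\ell'=1-\ell^2-2\ell/y$. For $s=\sqrt{9+y^2}$ and $f=y/s$,
$$f'-(1-f^2-2f/y)=\frac{(2s-3)(s-3)}{s^3}\ge0.$$
Hence $y^2(f-\ell)\exp\int_0^y(f+\ell)$ is nondecreasing. It tends to zero at the origin, so $\ell\le f$. That is,
$$\ell(y)^{-2}\ge9y^{-2}+1.$$

## C Appendix

We justify the representation of $c(z)$ used in Step 4 of Theorem 5.3. Let $\zeta=e^{2\pi\mathrm i/\Lambda}$, and note that $w\ge qr$. A complex Laurent polynomial with exponents in $[-w,w]$ is determined by its values at $\zeta^k$, $|k|\le w$, and these values can be arbitrary.

Let $E_l$ be the space of such polynomials that vanish at $\zeta^k$ unless $k=0$ or $(l-1)r<|k|\le lr$. Its dimension is $2r+1$. By (11), it contains the $2r+1$ linearly independent polynomials $z^ig_l(z)$, $|i|\le r$, which therefore span it.

The sum $E_1+\cdots+E_q$ consists of all the polynomials that vanish at $\zeta^k$ for $qr<|k|\le w$. So
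$$c(z)=\sum_l\sum_{|i|\le r}a_{li}z^ig_l(z),$$
and the $a_{li}$ can be chosen as fixed linear functions of the coefficients of $c$. Taking real parts makes them real. They are bounded in $t$ because $\sum_j|c_j|\le\sup_t\sum_j|\psi(t-j)|<\infty$.
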